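\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}

\numberwithin{equation}{section}

\newcommand{\BM}{\mathrm{BM}(n-1,n)}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Optimal concentration of measure]
{Optimal concentration of measure under approximated Brunn--Minkowski inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the best concentration bound, independent of $\epsilon$, that follows from the $\epsilon$-approximated Brunn--Minkowski inequality of dimension $n$ and Ricci curvature $\ge n-1$. For each fixed $\epsilon\ge0$, including $\epsilon=0$, we show that it is asymptotically exact at scale $n^{-1/2}$ as $n\to\infty$, and we characterize the limit distributions of $1$-Lipschitz functions at that scale.
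\end{abstract}

\maketitle

\section{Introduction}

\noindent
By a \textit{metric measure space} $(X,d,\mu)$ we mean a complete separable metric space carrying a fully supported Borel probability measure. Its \textit{concentration function} is
$$\alpha_{(X,\,d,\,\mu)}(r)=\sup\{1-\mu(A_r)\mid A\subset X\mbox{ Borel},\ \mu(A)\ge1/2\},$$
where $A_r$ is the open $r$-neighborhood of $A$.

On a closed $n$-manifold of Ricci curvature $\ge n-1$, this function is at most $e^{-(n-1)r^2/2}$ by the L\'evy--Gromov inequality; see \cite{G,Le}. Cavalletti and Mondino \cite{CM} extended that inequality to essentially non-branching $\mathrm{CD}(n-1,n)$ spaces. Bonnefont's approximated Brunn--Minkowski inequality $\epsilon$-$\BM$ \cite{B}, recalled in Section 2, is a weaker hypothesis, which finite spaces can also satisfy. Watanabe \cite[Theorem 1.1]{W} derived from it the bound $2e^{-(n-1)r^2/\pi^2}$, and his argument in fact yields $2e^{-(n-1)r^2/4}$.

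We ask how much concentration this hypothesis really gives. Let $\alpha_n^\epsilon(r)$ be the supremum of $\alpha_{(X,\,d,\,\mu)}(r)$ over all spaces satisfying $\epsilon$-$\BM$, and put
$$\tau_t(r)=t\Big(\frac{\sin tr}{t\sin r}\Big)^{(n-1)/n},\qquad
\sigma(a)=\sqrt{2\log(1/a)},\qquad u_+=\max\{u,0\}.$$

\begin{thm}\label{main}
Let $\epsilon\ge0$ and $n\in(1,\infty)$. Then $\alpha_n^\epsilon(r)=0$ for $r\ge\pi$. For $0<r<\pi$,
\begin{equation}\label{profile}
\alpha_n^\epsilon(r)\le\beta_n(r):=\min\bigg\{\frac12,\ \inf_{0<t<1}
\bigg(\frac{1-2^{-1/n}\tau_{1-t}(r)}{\tau_t(r)}\bigg)_+^n\bigg\}.
\end{equation}
If $r\le\epsilon$, equality holds and is attained by a space with at most three points. Moreover, for $0<r<\pi$ and $r':=(r\sqrt{1-1/n}-\arccos2^{-1/n})_+$,
\begin{equation}\label{explicit}
\beta_n(r)\le(\cos r')_+^n\le\exp\Big(-\frac12\big(r\sqrt{n-1}-\sqrt{2\log2}\,\big)_+^2\Big).
\end{equation}
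\end{thm}

The coefficient of $(n-1)r^2$ thus reaches the value $1/2$ of the sphere, at the price of a shift in $r$. One might expect the shift to disappear for $\epsilon=0$. It does on weighted Riemannian manifolds, where the Brunn--Minkowski inequality is equivalent to the curvature-dimension condition \cite{MPR}. Our second theorem, whose proof takes most of the paper, shows that in general it does not.

\begin{thm}\label{limit}
Let $\epsilon\ge0$. For a Borel probability measure $\lambda$ on $\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\dist(E,F)\le\sigma(\lambda(E))+\sigma(\lambda(F))$ for all Borel sets $E,F\subset\R$ of positive $\lambda$-measure.
\item[(b)] For all large $n$ there are a space $X_n$ satisfying $\epsilon$-$\BM$ and a $1$-Lipschitz function $f_n\colon X_n\to\R$ such that the distribution of $\sqrt n f_n$ converges weakly to $\lambda$ as $n\to\infty$.
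\end{enumerate}
Under {\rm(a)}, one can take for $X_n$ a finite-dimensional box, with the $\ell^\infty$ distance and a smooth positive density, that satisfies $0$-$\BM$.
\end{thm}

For round spheres the only limits are $1$-Lipschitz images of the standard Gaussian measure \cite[Chapter 2]{Sh}. Condition (a) also admits measures with disconnected support.

\begin{cor}\label{constants}
Fix $\epsilon\ge0$.
\begin{enumerate}
\item[(i)] For every $s>0$,
$$\lim_{n\to\infty}\alpha_n^\epsilon(s/\sqrt n)=\min\big\{1/2,\ e^{-(s-\sqrt{2\log2})_+^2/2}\big\}.$$
\item[(ii)] For $1/4\le c<1/2$, the least $C$ such that $\alpha_n^\epsilon(r)\le Ce^{-c(n-1)r^2}$ for all $n>1$ and $r>0$ is $2^{2c/(1-2c)}$. For $c=1/2$ there is no such $C$.
\item[(iii)] For $0<r<\pi/2$, $\lim_{n\to\infty}\alpha_n^\epsilon(r)^{1/n}=\cos r$.
\end{enumerate}
\end{cor}

We do not determine $\alpha_n^\epsilon(r)$ in general for fixed $n$ and $r>\epsilon$.

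The proof of (\ref{profile}) follows \cite{W}, with all $t$ in place of $t=1/2$. Bounds of the form (a) go back to Marton's transportation argument \cite{M}. Related transportation inequalities were derived from displacement convexity in \cite{BS} for discrete spaces, and in \cite{EKS} with a cosine profile. For Theorem~\ref{limit} we modify the stochastic proof of the Pr\'ekopa--Leindler inequality due to Borell \cite{Bo2} and Lehec \cite{L}, so that it benefits from the many geodesics of $\ell^\infty$. Rajala \cite{R} used these geodesics earlier to show that the curvature-dimension condition is not local.

\section{Approximated Brunn--Minkowski inequality}

\noindent
For $A_0,A_1\subset X$ and $t\in(0,1)$, let $I_t^\epsilon(A_0,A_1)$ consist of those $x\in X$ for which some $x_0\in A_0$ and $x_1\in A_1$ satisfy
$$|d(x_0,x)-td(x_0,x_1)|\le\epsilon,\qquad|d(x,x_1)-(1-t)d(x_0,x_1)|\le\epsilon.$$
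When $\epsilon=0$, the triangle inequality shows that it is enough to check $d(x_0,x)\le td(x_0,x_1)$ and $d(x,x_1)\le(1-t)d(x_0,x_1)$.

Write $C_t(r)=\sin(tr)/(t\sin r)$, with $C_t(0)=1$ and $C_t(r)=+\infty$ for $r\ge\pi$, so that $\tau_t=tC_t^{(n-1)/n}$. Euler's product for the sine gives
\begin{equation}\label{series}
\log C_t(r)=\sum_{j\ge1}c_j(1-t^{2j})r^{2j}\quad(0\le r<\pi),\qquad c_j>0,\quad c_1=1/6.
\end{equation}
In particular $\tau_t$ is increasing, so the next definition agrees with \cite[Definition 2.1]{W}.

\begin{defn}\upshape
Let $\epsilon\ge0$ and $n\in(1,\infty)$. The condition $\epsilon$-$\BM$ requires that
\begin{equation}\label{BM}
\mu(I_t^\epsilon(A_0,A_1))^{1/n}\ge\tau_{1-t}(r)\mu(A_0)^{1/n}+\tau_t(r)\mu(A_1)^{1/n}
\end{equation}
whenever $t\in(0,1)$ and $A_0,A_1$ are nonempty Borel sets, where $r=d(A_0,A_1)$ is the infimum of the distances between their points.
\end{defn}

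Throughout, $\bar t=t(1-t)$. For $a,b>0$ we use the means
$$M_p(a,b)=((1-t)a^p+tb^p)^{1/p}\quad(p>0),\qquad M_0(a,b)=a^{1-t}b^t,$$
which are nondecreasing in $p$.

\section{Concentration of measure}

\noindent
Call $(r,a,b)\in[0,\pi)\times(0,1]^2$ \textit{admissible} if
\begin{equation}\label{adm}
\tau_{1-t}(r)a^{1/n}+\tau_t(r)b^{1/n}\le1\qquad\mbox{for all }t\in(0,1).
\end{equation}
This property is symmetric in $a,b$ and persists when any entry decreases. Under $\epsilon$-$\BM$, the distance and the measures of two sets of positive measure form an admissible triple.

\begin{lem}\label{twoset}
If $(r,a,b)$ is admissible, then
$$r\sqrt{1-1/n}\le\arccos a^{1/n}+\arccos b^{1/n}\le(\sigma(a)+\sigma(b))/\sqrt n.$$
\end{lem}

\begin{proof}
Put $\vartheta=r\sqrt{1-1/n}$. By (\ref{series}), $\tau_t(r)\ge tC_t(\vartheta)=\sin(t\vartheta)/\sin\vartheta$. If the first inequality fails, some $t$ satisfies $a^{1/n}>\cos t\vartheta$ and $b^{1/n}>\cos(1-t)\vartheta$. By the addition formula for the sine, the left side of (\ref{adm}) then exceeds $1$. The second inequality follows from $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$.
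\end{proof}

\begin{lem}\label{split}
Let $(r,a,b)$ be admissible with $r>0$, and suppose that equality holds in {\rm(\ref{adm})} at $t=u\in(0,1)$. Then $(ur,a,1)$ and $((1-u)r,1,b)$ are admissible.
\end{lem}

\begin{proof}
On $[0,r]$, let $\ell$ be the affine function and $S$ the solution of $S''=-S$ such that
\begin{align*}
(1-u)\ell(0)&=(1-u)C_{1-u}(r)S(0)=\tau_{1-u}(r)a^{1/n},\\
u\ell(r)&=uC_u(r)S(r)=\tau_u(r)b^{1/n}.
\end{align*}
Both are positive and concave, hence so is $\Phi=\ell^{1/n}S^{(n-1)/n}$. We have $\Phi(0)=a^{1/n}$, $\Phi(r)=b^{1/n}$ and $\ell(ur)=S(ur)=1$. For $x,y\in[0,r]$ at distance $h$,
$$S((1-t)x+ty)=(1-t)C_{1-t}(h)S(x)+tC_t(h)S(y),$$
so H\"older's inequality gives
\begin{equation}\label{holder}
\Phi((1-t)x+ty)\ge\tau_{1-t}(h)\Phi(x)+\tau_t(h)\Phi(y).
\end{equation}
In particular $t\mapsto\Phi(tr)$ lies above the left side of (\ref{adm}) and touches it at its maximum point $u$. Hence $\Phi'(ur)=0$, and $\Phi\le1$ by concavity. Now use (\ref{holder}) for the pairs $(0,ur)$ and $(ur,r)$.
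\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\mu(A)\ge1/2$ and $b=\mu(X\setminus A_r)>0$. Then $b\le1/2$, $r<\pi$, and $(r,1/2,b)$ is admissible. This means that $b\le\beta_n(r)$. When $\beta_n(r)>0$, Lemma~\ref{twoset} for $(r,1/2,\beta_n(r))$ gives the first inequality of (\ref{explicit}). The second follows again from $\cos u\le e^{-u^2/2}$.

Now let $r\le\epsilon$ and $b=\beta_n(r)$. In a space of diameter at most $r$, we have $I_t^\epsilon(A_0,A_1)=X$ for nonempty $A_0,A_1$. So (\ref{BM}) only asks that disjoint sets give admissible triples. If $b=0$, take one point. If $b=1/2$, take two points of equal mass at distance $r$.

Suppose that $0<b<1/2$. The left side of (\ref{adm}) for $(r,1/2,b)$ extends continuously to $[0,1]$ and is less than $1$ at both ends. Since $b$ cannot be increased, it equals $1$ at some $u\in(0,1)$. Give the points $0,ur,r$ of the line the masses $1/2$, $1/2-b$, $b$. The pair $\{0\},\{r\}$ gives an admissible triple by the choice of $b$. In every other disjoint pair, one set contains $ur$ and the other is $\{0\}$, $\{r\}$ or $\{0,r\}$. These cases follow from the admissibility of $(ur,1,1/2)$, $((1-u)r,1,b)$ and $(ur,1/2,1)$, respectively, which Lemma~\ref{split} provides. Finally, $A=\{0\}$ has $1-\mu(A_r)=b$.
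\end{proof}

\section{Intermediate points in Gaussian cubes}

\noindent
Let $\gamma$ be the standard Gaussian measure on $\R^k$, in whichever dimension occurs, and let $\sigma(P)=\sigma(\gamma(P))$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

Fix a standard Brownian motion $(B_s)_{0\le s\le1}$ in $\R^k$. A \textit{drift} is a progressively measurable process $w$ with $\|w\|^2:=\mathbb E\int_0^1|w_s|^2ds<\infty$. Its endpoint is $Y(w)=B_1+\int_0^1w_s\,ds$. We use two known facts.

\smallskip
(D1) The entropy of the law of $Y(w)$ relative to $\gamma$ is at most $\|w\|^2/2$ \cite[Proposition 1]{L}. Consequently, if $Y(w)\in S$ with probability at least $q\ge1/2$, then
$$q\,\sigma(S)^2\le\|w\|^2+2H(q),\qquad H(q):=-q\log q-(1-q)\log(1-q).$$

(D2) If $\gamma(P)>0$, some drift has $Y(w)\in P$ almost surely and $\|w\|=\sigma(P)$. This is F\"ollmer's drift for Brownian motion conditioned to end in $P$ \cite[Theorem 4]{L}. The pathwise uniqueness assumed there holds because the coefficient $\nabla_y\log\mathbb P(y+B_{1-s}\in P)$ is smooth on $[0,1)\times\R^k$.

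\smallskip
Given compact sets $P_0,P_1$ of positive measure and $t\in(0,1)$, take $w_0,w_1$ as in (D2) and set
$$w=(1-t)w_0+tw_1,\qquad\xi=\|w\|,\qquad\Delta=\|w_1-w_0\|.$$
Since $Y(w)=(1-t)Y(w_0)+tY(w_1)$ and $\|\cdot\|$ is a Hilbert norm,
\begin{gather}
\xi^2+\bar t\Delta^2=(1-t)\sigma(P_0)^2+t\sigma(P_1)^2,\label{par}\\
\sigma((1-t)P_0+tP_1)\le\xi\le(1-t)\sigma(P_0)+t\sigma(P_1),\label{gbm}\\
\dist(P_0,P_1)\le\Delta\le\sigma(P_0)+\sigma(P_1),\label{gdist}\\
\xi\ge(1-t)\sigma(P_0)-t\sigma(P_1),\qquad\xi\ge\max_i\sigma(P_i)-\Delta.\label{lower}
\end{gather}
Here $\dist$ is Euclidean, and (\ref{gdist}) holds equally for Borel sets.

From now on $m$ is a large integer, $Q=[-m,m]$, $k\in\{m-1,m\}$, and $P_0,P_1\subset Q^k$ are compact. Consider the conditions
\begin{equation}\label{between}
y_0\in P_0,\quad y_1\in P_1,\quad|y-y_0|_\infty\le t\ell,\quad|y-y_1|_\infty\le(1-t)\ell.
\end{equation}
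Let $J_t^D=J_t^D(P_0,P_1)$ be the set of $y\in Q^k$ satisfying (\ref{between}) for some $y_0,y_1$, with $\ell=\max\{D,|y_0-y_1|_\infty\}$. It increases with $D\ge0$ and contains $(1-t)P_0+tP_1$. Its points become intermediate points once $P_0$ and $P_1$ are placed $D$ apart along an additional coordinate.

A large $\Delta$ improves the estimate of $\xi$ through (\ref{par}). The next lemma supplies a gain in the opposite case.

\begin{lem}\label{gain}
For every $\xi_0>0$ there is $c\in(0,1)$ such that, for all $m\ge m_0(\xi_0)$, $t\in(0,1)$ and $D>0$, the conditions $\xi\ge\xi_0$ and $\Delta\le cD$ imply
$$\sigma(J_t^D)\le\xi-c\min\{\xi,\bar tD\}.$$
\end{lem}

\begin{proof}
Choose $\zeta\in(0,1/512)$ with $2H(1-2\zeta)\le\xi_0^2/128$, and put $c=\zeta/96$. We may assume $\sigma(J_t^D)\ge(1-\zeta)\xi$, since otherwise the claim holds. Let $w_*$ be the drift of (D2) for $[1-m,m-1]^k$. For large $m$ we have $\|w_*\|\le c$. Define
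$$\Lambda_s=\int_0^s\Big(\frac{4|w_1-w_0|}D+\frac{\zeta|w|}\xi+2|w_*|\Big),\qquad v_s=\int_0^sw,$$
and $\chi=\min\{1,(2-\Lambda)_+\}$. Split $w$ into $w^\flat=w1_{\{\Lambda\le1\}}$ and $w^\sharp=w1_{\{\Lambda>1\}}$. As $\mathbb E\Lambda_1\le6c+\zeta\le2\zeta$, we have $Y(w^\flat)=Y(w)\in J_t^D$ with probability at least $1-2\zeta$. By (D1),
$$\|w^\flat\|^2\ge(1-4\zeta)\xi^2-\xi_0^2/128\ge(63/64)\xi^2.$$
Hence $\|w^\sharp\|\le\xi/8$.

Put $u=\min\{1,\zeta\bar tD/(4\xi)\}$, and let $\tilde w$ be the time derivative of $(1-u\chi)v$, that is,
$$\tilde w=(1-u)w+u(1-\chi)w-u\chi'v.$$
We claim that $Y(\tilde w)=(1-u\chi_1)Y(w)+u\chi_1B_1$ lies in $J_t^D$ almost surely. This is clear when $\chi_1=0$. When $\chi_1>0$ we have $\Lambda_1<2$, and therefore
$$B_1\in Q^k,\qquad|Y(w_1)-Y(w_0)|\le D/2,\qquad|v_1|\le2\xi/\zeta.$$
So $Y(\tilde w)$ belongs to $Q^k$ and is within $\bar tD/2$ of $Y(w)$. It is thus within $tD$ of $Y(w_0)$ and within $(1-t)D$ of $Y(w_1)$, which proves the claim.

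We have $|(1-\chi)w|\le|w^\sharp|$. Also $\chi'$ vanishes almost everywhere outside $\{1<\Lambda<2\}$, and $|v|\le2\xi/\zeta$ on that set, so
$$|\chi'v|\le2|w^\sharp|+\frac{2\xi}\zeta\Big(\frac{4|w_1-w_0|}D+2|w_*|\Big).$$
Now (D1) gives
$$\sigma(J_t^D)\le\|\tilde w\|\le(1-u)\xi+\frac{3u\xi}8+\frac{12cu\xi}\zeta=\xi-\frac{u\xi}2,$$
and $u\xi/2\ge c\min\{\xi,\bar tD\}$.
\end{proof}

For $\eta\in(0,1/2)$, let $\psi_\eta(a)=1/\eta$ if $a\in[\eta,1-\eta]$, and $\psi_\eta(a)=-\eta$ otherwise.

\begin{lem}\label{smallt}
Given $\delta,\eta\in(0,1/2)$, there are $D>0$, $t_0\in(0,1/2]$ and $m_0$ such that
$$\gamma(J_t^D)\ge a+t\psi_\eta(a),\qquad a:=\gamma(P_0),$$
whenever $m\ge m_0$, $t\le t_0$ and $\gamma(P_1)\ge\delta$.
\end{lem}

\begin{proof}
We may assume $a>0$. Choose $\eta'\in(0,\eta]$ so that $a\sigma(a)\sigma(\delta)\le\eta/2$ for $a\notin[\eta',1-\eta']$. For such $a$ and $t\sigma(\delta)^2\le\eta$, (\ref{gbm}) gives
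$$\gamma(J_t^D)\ge e^{-(\sigma(a)+t\sigma(\delta))^2/2}\ge a-\eta t.$$

For $a\in[\eta',1-\eta']$, take $c$ from Lemma~\ref{gain} with $\xi_0=\sigma(1-\eta')/2$. Let $c'>0$ be the minimum of $ue^{-u^2/2}$ on $[\xi_0,\sigma(\eta')]$, and choose $D$ with
$$cD\ge\max\{\sigma(\eta')+4\sigma(\delta),\ 4/(c'\eta)\}.$$
Then $\Delta\le cD$ by (\ref{gdist}). For small $t$ we have $tD\le\xi_0\le\xi$ by (\ref{lower}). Hence
$$\sigma(J_t^D)\le\sigma(a)+t\sigma(\delta)-ctD/2\le\sigma(a)-ctD/4.$$
The last number is at least $\xi_0$, so $\gamma(J_t^D)\ge a+c'ctD/4\ge a+t/\eta$.
\end{proof}

In high dimension, one of the cube's own coordinates can serve as the additional coordinate. For $P_0,P_1\subset Q^m$, let $F_t^R=F_t^R(P_0,P_1)$ be the set of $y\in Q^m$ satisfying (\ref{between}) for some $y_0,y_1$ with $\ell=|y_0-y_1|_\infty\ge R$.

\begin{lem}\label{far}
Let $\delta,\eta\in(0,1/2)$ and $R>0$. Consider compact sets $P_0,P_1\subset Q^m$ with $\gamma(P_1)\ge\delta$, and put $a=\gamma(P_0)$.
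\begin{enumerate}
\item[(i)] There are $t_1\in(0,1/2]$ and $m_1$, depending only on $\delta,\eta,R$, such that $\gamma(F_t^R)\ge a+t\psi_\eta(a)$ for $m\ge m_1$ and $t\le t_1$.
\item[(ii)] For every $t_1\in(0,1/2]$ there is $m_1=m_1(\delta,\eta,R,t_1)$ such that $\gamma(F_t^R)\ge1-\eta$ for $m\ge m_1$, $t\in[t_1,1/2]$ and $a\ge\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $F_t^R$ decreases with $R$, we are free to enlarge $R$. Centered functions of distinct coordinates are orthogonal in $L^2(\gamma)$. By Bessel's inequality, there is thus a coordinate whose slices $P_i^s\subset Q^{m-1}$ have measures $f(s)=\gamma(P_0^s)$ and $g(s)=\gamma(P_1^s)$ with
\begin{equation}\label{bessel}
\int_\R\big((f-a)^2+(g-\gamma(P_1))^2\big)d\gamma\le1/m.
\end{equation}
Let $h(s)$ be the measure of the corresponding slice of $F_t^R$. From the definitions,
\begin{equation}\label{slice}
h((1-t)s+ts')\ge\gamma\big(J_t^R(P_0^s,P_1^{s'})\big)\qquad\mbox{if }|s-s'|\ge R.
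\end{equation}
Below, $o(1)$ refers to $m\to\infty$ and is uniform in $t$ and the sets.

(i) Apply Lemma~\ref{smallt} to $\delta/2$ and $\eta/2$, and put $t_1=t_0$. Let $\varphi$ be the standard normal density. Take $R\ge\max\{D,2\}$ with $(2R+2)\varphi(R/4)\le\eta/4$. For large $m$, (\ref{bessel}) provides $s_1\in[2R,2R+1]$ and $s_2\in[-1,0]$ with $g(s_1),g(s_2)\ge\delta/2$. Put
$$\Theta(s)=\begin{cases}(1-t)s+ts_1&(s\le R),\\(1-t)s+ts_2&(s>R),\end{cases}
\qquad\varphi_t(s)=(1-t)\varphi(\Theta(s)).$$
By (\ref{slice}), $h\circ\Theta\ge f+t\psi_{\eta/2}(f)$. The images of the two branches cover $\R$. They overlap in a subinterval of $[R/4,\infty)$ of length at most $t(2R+2)$. Therefore $1\le\int\varphi_t\le1+t\eta/4$, and
$$\gamma(F_t^R)\ge\int f\varphi_t+t\int\psi_{\eta/2}(f)\varphi_t-t\eta/4.$$
Differentiating in $t$ shows that $|\varphi_t(s)-\varphi(s)|\le C(R)\,t\,\varphi(s/4)$ for $t\le1/2$. Since $|f-a|\le1$ and $\int(f-a)\varphi=0$, (\ref{bessel}) yields
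$$\int f\varphi_t=a\int\varphi_t+\int(f-a)(\varphi_t-\varphi)\ge a-t\,o(1).$$
Moreover $\psi_{\eta/2}(f)\ge\psi_\eta(a)+\eta/2$ wherever $|f-a|\le\eta/2$, so
$\int\psi_{\eta/2}(f)\varphi_t\ge\psi_\eta(a)+\eta/3-o(1)$. This proves (i).

(ii) Take $R$ with $t_1R>\sigma(\delta/2)+\sigma(\eta/4)$. By (\ref{bessel}), both $f(s-tR)$ and $g(s+(1-t)R)$ are at least $\delta/2$ for $s$ outside a set of $\gamma$-measure $o(1)$. For these $s$, (\ref{gdist}) shows that the $tR$-neighborhood of $P_0^{s-tR}$ and the $(1-t)R$-neighborhood of $P_1^{s+(1-t)R}$ each have measure at least $1-\eta/4$. Their common points in $Q^{m-1}$ belong to the set $J_t^R$ of these two slices. By (\ref{slice}), $h(s)\ge1-\eta/2-o(1)$, and we integrate in $s$.
\end{proof}

\section{Limit distributions}

\noindent
Two tools let us pass from the mean $M_0$ to a finite dimension parameter. The first is the Borell--Brascamp--Lieb inequality \cite{Bo1,BL}. If $f,g,h\ge0$ are integrable on $\R^k$, $\int f,\int g>0$, and $h((1-t)x+ty)\ge M_p(f(x),g(y))$ whenever $f(x)g(y)>0$, then
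$$\int h\ge M_{p/(1+kp)}\Big(\int f,\int g\Big).$$
The Gaussian density raised to the power $m^{-3}$ is concave on $Q^m$. So compact sets $P_0,P_1\subset Q^m$ of positive measure satisfy
\begin{equation}\label{borell}
\gamma((1-t)P_0+tP_1)\ge M_q(\gamma(P_0),\gamma(P_1)),\qquad q=1/(m^3+m).
\end{equation}
The second tool is elementary.

\begin{lem}\label{means}
Let $q,C>0$. If $0<p\le p_0(q,C)$, then for all $a,b>0$ and $t\in(0,1)$ the means of $a,b$ satisfy either $M_q\ge e^{C\bar t}M_p$, or both $M_p^2\le M_0M_q$ and $M_p\le e^{\bar t/C}M_0$.
\end{lem}

\begin{proof}
Put $l=|\log(a/b)|$ and $K(u)=u\log M_u$. Direct computation gives
$$e^{-ul}\bar tl^2\le K''(u)\le e^{ul}\bar tl^2,\qquad\frac d{du}\log M_u=\frac1{u^2}\int_0^uvK''(v)\,dv.$$
Let $l_0=2eC+1/q$. If $l\ge l_0$, the last derivative is at least $\bar t/(2eu^2)$ for $u\ge1/l_0$. Integration over $[1/l_0,q]$ gives the first alternative for $p\le1/l_0$. If $l\le l_0$, the derivative lies between $e^{-ql_0}\bar tl^2/2$ and $e^{ql_0}\bar tl^2/2$ on $(0,q]$. This gives the second alternative for small $p$.
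\end{proof}

\begin{prop}\label{box}
Let $\kappa\in(0,1/3)$. Let $\lambda=\sum_j\pi_j\delta_{z_j}$, with all $\pi_j>0$, be a finitely supported probability measure in the interior of $Z=[-L,L]$. Suppose that
\begin{equation}\label{strict}
\dist(E,F)\le(1-2\kappa)\big(\sigma(\lambda(E))+\sigma(\lambda(F))\big)
\end{equation}
for all nonempty sets $E,F$ of atoms. Then for every sufficiently small $s>0$ there are $\theta,p>0$ and $m$ with the following property. Equip $X=Z\times Q^m$ with the distance $\max\{|z-z'|,\theta|y-y'|_\infty\}$ and with the normalized restriction $\mu$ of $\sum_j\pi_j\Gamma_j$, where $\Gamma_j=N(z_j,s^2)\otimes\gamma$. Then
\begin{equation}\label{goal}
\mu(I_t^0(A_0,A_1))\ge e^{\bar t\,d(A_0,A_1)^2/2}M_p(\mu(A_0),\mu(A_1))
\end{equation}
for all $t\in(0,1)$ and all compact sets $A_0,A_1\subset X$ of positive measure.
\end{prop}

\begin{proof}
By symmetry we assume $t\le1/2$. Write $I=I_t^0(A_0,A_1)$, $r=d(A_0,A_1)$, $a=\mu(A_0)$, $b=\mu(A_1)$, $\sigma_0=\sigma(a)$ and $\sigma_1=\sigma(b)$. All parameters will be independent of $t$ and the sets. The parameters $\zeta,s,\eta_0,\theta,\delta,\omega,\eta,R,t_1$ below do not depend on $m$ either. We fix them first, then take $m$ large, and finally take $p\le1$ small.

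\smallskip
\textit{Step 1: the distance, and sets of almost full measure.}
Choose $\zeta\in(0,1/10)$ with $2\sigma(1-2\zeta)\le\kappa/2$. Let $s$ be so small that $s(1+2\sigma(\zeta))\le\kappa/2$ and that each $N(z_j,s^2)$ gives $Z$ mass greater than $1-\zeta$. Then $\Gamma_j(X)\ge1-\zeta$ for large $m$. We shall take $\theta\le s$.

The sets $E_i=\{z_j\mid\Gamma_j(A_i)\ge\zeta\mu(A_i)\}$ satisfy $\lambda(E_i)\ge(1-2\zeta)\mu(A_i)$. For $z_j\in E_0$ and $z_k\in E_1$, (\ref{gdist}) in standardized coordinates gives
$$r\le|z_j-z_k|+s(\sigma(\zeta a)+\sigma(\zeta b)).$$
Using (\ref{strict}) and $\sigma(uv)\le\sigma(u)+\sigma(v)$, we get
$$r\le(1-2\kappa+s)(\sigma_0+\sigma_1)+2\sigma(1-2\zeta)+2s\sigma(\zeta).$$
If $r>0$, then $\sigma_0+\sigma_1\ge\sigma(1/2)>1$. So in all cases
\begin{equation}\label{slack}
r\le(1-\kappa)(\sigma_0+\sigma_1).
\end{equation}

Put $\eta_0=\min_j\pi_j/10$. If $a,b\ge1-\eta_0$, then $r=0$ and $\Gamma_j(A_i)\ge4/5>e^{-1/2}$. Since $e^{-u^2/2}$ is concave on $[0,1]$, (\ref{gbm}) gives $\Gamma_j(I)\ge(1-t)\Gamma_j(A_0)+t\Gamma_j(A_1)$. Summing over $j$ yields $\mu(I)\ge M_1(a,b)$, and (\ref{goal}) holds in this case.

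\smallskip
\textit{Step 2: one set has only small slices.}
Let $\nu=W\,dz$ be the marginal of $\mu$ on $Z$. Let $f(z),g(z),h(z)$ be the $\gamma$-measures of the slices $A_0^z,A_1^z,I^z\subset Q^m$. Their $\nu$-integrals are $a,b,\mu(I)$, each multiplied by $\gamma(Q^m)$.

For $z,z'\in Z$, put $D=|z-z'|$ and $z''=(1-t)z+tz'$. As $W$ is smooth and positive, there is $K>0$, depending only on $W$, with
\begin{equation}\label{weight}
W(z'')\ge e^{-K\bar tD^2}M_1(W(z),W(z')).
\end{equation}
Let $G=\sqrt{4K+2}$, take $c$ from Lemma~\ref{gain} with $\xi_0=1$, and put $\theta=\min\{s,c/G\}$. Choose $\delta\in(0,1/2)$ such that
$$\xi_1:=\sigma(\delta)-2GL\ge\max\{1,\ 2G^2L,\ 2GL/\sqrt c\}.$$

Suppose that $0<\min\{f(z),g(z')\}\le\delta$, and let $\rho=\max\{D,r\}$. We claim that
\begin{equation}\label{fiber}
h(z'')\ge e^{G^2\bar t\rho^2/2}M_0(f(z),g(z')).
\end{equation}
Apply Section 4 to $P_0=A_0^z$ and $P_1=A_1^{z'}$. The slice $I^{z''}$ contains $J=J_t^{D/\theta}$, so by (\ref{par}) it suffices to show
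$$\xi^2-\sigma(J)^2+\bar t\Delta^2\ge G^2\bar t\rho^2.$$
If $\Delta\ge G\rho$, this follows from (\ref{gbm}). Otherwise $\theta\Delta<\rho$. Since $\rho\le\max\{D,\theta\Delta\}$ by (\ref{gdist}), we get $\rho=D\in(0,2L]$. Thus $\Delta\le cD/\theta$, and $\xi\ge\xi_1$ by (\ref{lower}). Lemma~\ref{gain} gives
$$\xi^2-\sigma(J)^2\ge\xi(\xi-\sigma(J))\ge\bar t\min\{c\xi_1^2,\xi_1D\}\ge G^2\bar tD^2,$$
which proves the claim.

Apply Lemma~\ref{means} with $q$ from (\ref{borell}) and $C=G^2(\diam X)^2/4$. In its first alternative use (\ref{borell}), and in the second use the geometric mean of (\ref{borell}) and (\ref{fiber}). For a suitable $p_1\in(0,1]$ we obtain
$$h(z'')\ge e^{(K+1/2)\bar t\rho^2}M_{p_1}(f(z),g(z')).$$
By (\ref{weight}) and the Cauchy--Schwarz inequality,
$$(hW)(z'')\ge e^{\bar tr^2/2}M_{p_1/2}\big((fW)(z),(gW)(z')\big).$$
If $\sup f\le\delta$ or $\sup g\le\delta$, this holds whenever $f(z)g(z')>0$. The Borell--Brascamp--Lieb inequality on the line then gives (\ref{goal}) for $p\le p_1/3$.

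For arbitrary $A_0,A_1$, the same integration, based only on (\ref{borell}) and (\ref{weight}), gives
\begin{equation}\label{crude}
\mu(I)\ge e^{-4KL^2\bar t}M_{q/3}(a,b).
\end{equation}

\smallskip
\textit{Step 3: reduction of the remaining case.}
We now assume $\sup f>\delta$, $\sup g>\delta$ and $\min\{a,b\}<1-\eta_0$. Put $\omega=\kappa\sigma(1-\eta_0)^2/8<1$. It is enough to prove
\begin{equation}\label{T}
\mu(I)\ge T:=e^{\bar t(r^2/2+\omega)}M_0(a,b).
\end{equation}
Indeed, apply Lemma~\ref{means} with $q/3$ and $C=\max\{1/\omega,\,4KL^2+(\diam X)^2/2\}$. Then (\ref{goal}) follows from (\ref{crude}) in the first alternative and from (\ref{T}) in the second.

By (\ref{slack}), $r^2/2+\omega\le(\sigma_0+\sigma_1)^2/2-\kappa\sigma_1^2/4-\omega$. Hence
\begin{equation}\label{T1}
\log T\le-\tfrac12((1-t)\sigma_0-t\sigma_1)^2-\bar t(\kappa\sigma_1^2/4+\omega)\le-t\omega/2.
\end{equation}
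Expanding the square and using $\sigma_0\sigma_1-\kappa\sigma_1^2/4\le\sigma_0^2/\kappa$, we also get $T\le a^{1-4t/\kappa}e^{-t\omega/2}$. For $t\le\kappa/4$, the arithmetic-geometric mean inequality turns this into
\begin{equation}\label{T2}
T\le a+4t(1-a)/\kappa-at\omega/4.
\end{equation}

\smallskip
\textit{Step 4: proof of} (\ref{T}).
Put $\eta=\min\{\delta/3,\kappa\omega/128\}$ and $W_0=\min_ZW$. Choose $R$ with $\theta R\ge4L$ and $\theta RW_0\eta\ge5/\kappa$. Take $t_1$ from Lemma~\ref{far}(i), decreased so that $t_1\le\kappa/4$ and $t_1\theta RW_0\le1$. Fix $z'$ with $g(z')\ge\delta$.

Let first $t\ge t_1$, and pick $z$ with $f(z)\ge\delta$. For $R'=2L/(\theta t_1)$, the set $I$ contains $Z\times F_t^{R'}(A_0^z,A_1^{z'})$. Lemma~\ref{far}(ii), with $1-e^{-t_1\omega/2}$ in place of $\eta$, gives $\mu(I)\ge e^{-t_1\omega/2}$ for large $m$. This is at least $T$ by (\ref{T1}).

Let now $t\le t_1$. If $u,z\in Z$ and $|u-z|\le t\theta R$, then $I^u$ contains $F_t^R(A_0^z,A_1^{z'})$, because $|u-z'|\le2L\le(1-t)\theta R$. By Lemma~\ref{far}(i),
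\begin{equation}\label{spread}
h(u)\ge f(z)+t\psi_\eta(f(z))\qquad\mbox{if }|u-z|\le t\theta R.
\end{equation}
Recall that $\mu(I)-a=\int(h-f)\,d\nu/\gamma(Q^m)$, where $1/2\le\gamma(Q^m)\le1$. If $a>1-2\eta$, then (\ref{spread}) with $u=z$ and (\ref{T2}) give
$$\mu(I)\ge a-2\eta t\ge a-t\omega/16\ge T.$$
If $a\le1-2\eta$, it suffices by (\ref{T2}) to show $\int(h-f)\,d\nu\ge4t/\kappa$. Put $V=\sup f-\int f\,d\nu$.

Suppose that $V\ge\eta$. The open $t\theta R$-neighborhood in $Z$ of a nonempty Borel set $E$ has $\nu$-measure at least
$$\min\{1,\nu(E)+t\theta RW_0\}\ge\nu(E)+t\theta RW_0(1-\nu(E)).$$
Apply this to $E=\{f>v\}$ and integrate over $0<v<\sup f$. Together with (\ref{spread}), this gives
$$\int(h-f)\,d\nu\ge t\theta RW_0V-\eta t\ge4t/\kappa.$$

Suppose that $V<\eta$. Then $3\eta\le\sup f\le1-\eta$. By Markov's inequality, $f\in[\eta,1-\eta]$ on a set of $\nu$-measure at least $1/2$. So (\ref{spread}) with $u=z$ gives $\int(h-f)\,d\nu\ge t/(2\eta)-\eta t\ge4t/\kappa$.
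\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
Assume (b), and pull back the open $\delta$-neighborhoods of $E$ and $F$ by $\sqrt nf_n$. The resulting sets are at distance at least $(\dist(E,F)-2\delta)/\sqrt n$. The lower limits of their measures are at least $\lambda(E)$ and $\lambda(F)$. Lemma~\ref{twoset} gives (a) on letting $n\to\infty$ and then $\delta\to0$.

Assume (a), and let $\kappa\in(0,1/3)$. Push $\lambda$ forward by projecting onto $[-1/\kappa,1/\kappa]$, multiplying by $1-3\kappa$, and rounding to a nearest point of $\kappa\mathbb Z$. Rounding changes distances by at most $\kappa$, and the values of $\sigma$ at the measures of two disjoint sets have sum greater than $1$. Hence the resulting measure $\lambda_\kappa$ satisfies (\ref{strict}). It converges weakly to $\lambda$ as $\kappa\to0$.

Let $(X,d,\mu)$ and $p$ be given by Proposition~\ref{box} for $\lambda_\kappa$, and put $d_n=(1-\kappa)d/\sqrt n$. We show that $(X,d_n,\mu)$ satisfies $0$-$\BM$ for all large $n$. Take compact sets of measures $a,b>0$ at $d$-distance $r$, and let $\vartheta=(1-\kappa)r/\sqrt n$. Since $X$ is bounded, (\ref{series}) gives
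$$(1-t)C_{1-t}(\vartheta)^2+tC_t(\vartheta)^2=1+(1+o(1))\bar t\vartheta^2$$
as $n\to\infty$, uniformly in $t$ and $r$. By $C_t\ge1$ and the Cauchy--Schwarz inequality,
$$\big(\tau_{1-t}(\vartheta)a^{1/n}+\tau_t(\vartheta)b^{1/n}\big)^n
\le e^{(1+o(1))n\bar t\vartheta^2/2}M_{2/n}(a,b)\le e^{\bar tr^2/2}M_p(a,b)$$
for large $n$. Thus (\ref{goal}) implies (\ref{BM}) for these sets.

For arbitrary nonempty compact sets, apply this to their closed $\delta$-neighborhoods. As $\delta\to0$, the intermediate sets decrease to $I_t^0(A_0,A_1)$. The coefficients converge, since the $d_n$-diameter is less than $\pi$ for large $n$. Borel sets are then covered by inner regularity and the monotonicity of $\tau_t$.

The function $f_n(z,y)=(1-\kappa)z/\sqrt n$ is $1$-Lipschitz for $d_n$. The distribution of $\sqrt nf_n$ does not depend on $n$, and it is arbitrarily close to $\lambda$ when $\kappa$ and then $s$ are small. A diagonal choice gives (b) for $\epsilon=0$, and therefore for every $\epsilon\ge0$.
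\end{proof}

\begin{proof}[Proof of Corollary~\ref{constants}]
Put $s_0=\sigma(1/2)=\sqrt{2\log2}$.

(i) The upper bound is (\ref{explicit}). Let $b>0$ be smaller than the asserted limit. There is $a>1/2$ with $a+b<1$ and $\sigma(a)+\sigma(b)>s$. Consider
$$\lambda=a\,\delta_{-\sigma(a)}+(1-a-b)\,\delta_0+b\,\delta_{\sigma(b)}.$$
Every nonempty set $E$ of atoms, except possibly the pair of outer atoms, satisfies $\dist(0,E)\le\sigma(\lambda(E))$. That pair is disjoint only from $\{0\}$, and its distance from $0$ is at most $\sigma(a)\le\sigma(1-a-b)$. So $\lambda$ satisfies (a). In the spaces given by Theorem~\ref{limit}, pull back small neighborhoods of the outer atoms. For large $n$ these sets are more than $s/\sqrt n$ apart, and their measures tend to $a$ and $b$. Hence $\liminf\alpha_n^\epsilon(s/\sqrt n)\ge b$.

(ii) The maximum of $cs^2-(s-s_0)_+^2/2$ over $s\ge0$ is $cs_0^2/(1-2c)$, so (\ref{explicit}) gives the stated constant. The maximum is attained at $s=s_0/(1-2c)\ge2s_0$, where the limit in (i) is $e^{-(s-s_0)^2/2}$. Thus the constant cannot be lowered. It tends to infinity as $c\to1/2$, which excludes $c=1/2$.

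(iii) The upper bound is again (\ref{explicit}). For the lower bound, take $A=[-\pi/2,0]$ in the interval $[-\pi/2,\pi/2]$ with density proportional to $\cos^{n-1}$. This model space satisfies $\mathrm{CD}(n-1,n)$, hence $0$-$\BM$ \cite[Proposition 2.1]{S}, and $(1-\mu(A_r))^{1/n}\to\cos r$.
\end{proof}

Taking $s=2s_0$ in (i) also shows that the bound $e^{-(1-\delta)nr^2/4}$, stated in \cite[Theorem 3.2]{W} for large $n$ and small $r$, needs a prefactor when $\delta<1/2$. By (ii), the prefactor $2$ suffices.

\end{document}
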